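# The Exact Price of Bandit Feedback in Cross-entropy Training for Set-valued Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit Class-specific Conformal Prediction (BCCP) fits class probabilities by minimizing cross-entropy, although each round reveals only whether one pulled label is correct. We determine how much any other estimator or policy can improve this step. With $K$ classes and $J$ candidate models, the minimax cross-entropy regret is $(1-o(1))\kappa_K\ln J$ as $J\to\infty$, where

$$\kappa_K=\frac{K\ln\frac K{K-1}}{K\ln K-2(K-1)\ln(K-1)+(K-2)\ln(K-2)}=K-\frac12-\frac1{3K}+\mathcal O(K^{-2}).$$

With full labels the constant is 1. The upper bound holds for arbitrary sequences, and the lower bound holds for i.i.d. data with balanced classes. The constant comes from a sharp inequality between a Kullback–Leibler divergence and its one-versus-rest parts. Our optimal policy pulls a label *less* often when it is *more* probable. We also price two design choices in BCCP. Discarding wrong pulls raises the constant to exactly $K$. For $K\ge3$, the softmax policy raises the minimax regret to $\Theta(\sqrt{KT\ln J})$, whichever estimator is used.

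## 1. Introduction

A prediction set is useful when it is both reliable and small. A shortlist of diagnoses, for instance, should contain the true disease while ruling out most others. Calibration supplies reliability, but small sets require a good model of the class probabilities. When each patient receives a single test, that model must be learned from answers that confirm or exclude one class at a time.

Wang and Qiao (2024) formulated this problem and proposed BCCP. The method replaces the label by an importance-weighted estimate, trains a model with cross-entropy, and tracks one threshold per class. Their theorems concern the thresholds. For the training step, they show that the estimated loss is unbiased, and observe experimentally that it decreases faster under the softmax policy than under the uniform policy. They leave open whether other estimators or policies can do better. Their later method for out-of-distribution detection keeps the estimator and a softmax-type policy (Wang and Qiao, 2025).

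Other work on conformal prediction with limited feedback studies coverage and set size when the feedback depends on the reported set (Ge et al., 2024; Yang et al., 2026; Gollapudi et al., 2026). Work on the price of bandit feedback in classification mainly concerns the number of wrong pulls (Daniely and Helbertal, 2013; Erez et al., 2024; Filmus et al., 2024). Neither line determines the cost of learning the probabilities.

We settle this question for finite model classes. Our contributions are the following. (1) We find the optimal constant $\kappa_K$ relating the information in a label to the information in one pull. (2) We construct a learner with regret at most $\kappa_K\ln J$ on every sequence. (3) We prove a matching lower bound, and show that the same factor delays the arrival of informative prediction sets. (4) We determine the minimax regret under each of two restrictions present in BCCP.

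Section 2 gives the setting and the closest earlier results. Section 3 states the theorems, Section 4 concludes, and Appendix A contains the proofs.

## 2. Preliminary

### 2.1 Cross-entropy Regret with Bandit Feedback

The learner knows $J\ge2$ models $p_j(\cdot\mid x)$, each a strictly positive distribution on $[K]$. In round $t$, the environment chooses $(X_t,Y_t)$, possibly using the past. The learner sees $X_t$ and reports a distribution $q_t$. It then pulls $A_t\sim\pi_t$ and observes only $\mathbf 1\{A_t=Y_t\}$. Writing $p_{t,j}=p_j(\cdot\mid X_t)$, its cumulative regret is

$$\mathrm{Reg}(T)=\max_{j\in[J]}\mathbb E\sum_{t=1}^T\ln\frac{p_{t,j}(Y_t)}{q_t(Y_t)}.$$

Let $R_T(K,J)$ be the minimax regret, maximized over classes of $J$ models.

Some of our hard instances use models with zero entries. This is harmless. Mix each model with an $\varepsilon$ fraction of the uniform distribution $u$, and keep the data law unchanged. The regret decreases by at most $-T\ln(1-\varepsilon)$, which vanishes as $\varepsilon\to0$.

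Let $D(x,y)=x\ln(x/y)-x+y\ge0$, with $0\ln0=0$. Then $\mathrm{KL}(p\|q)=\sum_kD(p_k,q_k)$, and the binary divergence is $\mathrm{kl}(x,y)=D(x,y)+D(1-x,1-y)$. We write $H$ for entropy. The likelihood that $p$ assigns to the feedback is

$$p[a,y]=\begin{cases}p(a),&a=y,\\1-p(a),&a\ne y.\end{cases}$$

### 2.2 Earlier Bounds and Techniques

With full labels, Bayesian averaging has regret at most $\ln J$, and its constant is optimal. Exact constants of this kind are known for many losses (Vovk, 1998; Haussler et al., 1998).

A uniform pull reveals the label with probability $1/K$. The subsampling argument of label-efficient prediction (Cesa-Bianchi et al., 2005) therefore gives regret $K\ln J$. The corresponding information inequality is

$$I(\Theta;Y)\le K\max_kI(\Theta;\mathbf 1\{Y=k\}),\tag{1}$$

which is the binary case of the proof of Proposition 1 in Bhatt et al. (2021). These are the best earlier constants known to us.

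Comparing regret with information gain follows Russo and Van Roy (2016). Turning such a comparison into an adversarial guarantee by optimizing the update follows Lattimore and György (2021). Separating the query from the prediction was studied by Avner et al. (2012). Our lower bound stops a likelihood ratio at a threshold, a standard device in coding with feedback (Polyanskiy et al., 2011).

### 2.3 Two Design Choices in BCCP

BCCP takes gradient steps on $-\sum_k\Delta_{t,k}\ln q_t(k)$, where $\Delta_{t,k}=\mathbf 1\{A_t=Y_t=k\}/\pi_t(k)$. A wrong pull thus leaves the model unchanged.

Call a learner *hit-only* if $q_t$ and $\pi_t$ are fixed functions of $X_t$, an initial random seed, and the list of pairs $(X_s,A_s)$ from earlier correct pulls. Algorithm 1 of Wang and Qiao (2024) is hit-only under both of their policies. Their *softmax policy* additionally imposes $\pi_t=q_t$.

We write $R^{\rm hit}_T$ and $R^{\rm soft}_T$ for the minimax regret under these two restrictions, each imposed separately.

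## 3. Towards the Optimal Bandit Learner

Throughout, put

$$n=K-1,\quad r=K-2,\quad \ell=\ln\frac Kn,\quad S=K\ln K-2n\ln n+r\ln r,\quad \kappa_K=\frac{K\ell}S.$$

For $K=2,3,4,10,20$, the values of $\kappa_K$ are approximately $1,\ 2.32,\ 3.39,\ 9.46,\ 19.48$.

### 3.1 The Information in One Pull

Set $\beta=0$ for $K=2$, and define

$$\beta=\frac{K(\kappa_K-n)}{nr\ln(n/r)}\quad(K\ge3),\qquad \lambda(y)=\frac{\kappa_K}K-\beta\Bigl(y-\frac1K\Bigr).$$

Every distribution $q$ satisfies $\sum_k\lambda(q_k)=\kappa_K$.

**Theorem 3.1.** *For every $K\ge2$, we have $\lambda\ge1/5$ on $[0,1]$, and all distributions $p,q$ on $[K]$ satisfy*

$$\mathrm{KL}(p\|q)\le\sum_{k=1}^K\lambda(q_k)\,\mathrm{kl}(p_k,q_k).\tag{2}$$

*Consequently, (1) holds with $\kappa_K$ in place of $K$. Equality is attained when $\Theta$ is uniform on $[K]$ and $Y$ is uniform on $[K]\setminus\{\Theta\}$. For $K\ge3$, we also have $\beta>0$ and $K-1<\kappa_K<K-\frac12$.*

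When $p$ is close to $q$, the weights $1-q_k$ make (2) an equality to second order. A Fisher-information calculation would therefore suggest the constant $K-1$. The true constant is larger because the hardest model to learn is one that rules out a single label.

### 3.2 An Optimal Policy and Update

The weights in (2) define the policy. To handle misspecified models, the update replaces each forecast by a surrogate and applies Bayes' rule to the surrogates.

**Algorithm 1.** Start with $w_{0,j}=1/J$. For $t=1,2,\dots$:

1. Receive $X_t$. Choose positive distributions $g_1,\dots,g_J$ such that $q=\sum_jw_{t-1,j}g_j$ satisfies
$$\ln\frac{p_{t,j}(y)}{q(y)}\le\sum_a\lambda(q(a))\ln\frac{g_j[a,y]}{q[a,y]}\qquad\text{for all }j,y.\tag{3}$$
2. Report $q_t=q$, and pull $A_t$ from $\pi_t(a)=\lambda(q(a))/\kappa_K$.
3. Use the feedback to set $w_{t,j}=w_{t-1,j}\,g_j[A_t,Y_t]/q[A_t,Y_t]$.

**Theorem 3.2.** *Step 1 always has a solution, and Algorithm 1 has $\mathrm{Reg}(T)\le\kappa_K\ln J$ for every $T$ and every environment. If one of the models is the true conditional distribution, the same bound holds with the explicit choice $g_j=p_{t,j}$.*

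For $K\ge3$, the probability of pulling a label decreases linearly in its forecast probability. It always stays above $1/(5K)$. The policy therefore meets the positivity condition in the coverage theorem of Wang and Qiao (2024, Theorem 3.2), and their threshold update can use the same pulls.

### 3.3 The Matching Lower Bound

Let $u^{-k}$ be the uniform distribution on $[K]\setminus\{k\}$. In the *exclusion instance*, $X_t$ is uniform on $[K]^J$ and $p_{t,j}=u^{-X_{t,j}}$. A model $\Theta$, drawn uniformly at the start, generates the labels. Given $\Theta$, the data are i.i.d. and all classes are equally likely.

**Theorem 3.3.** *Let $K\ge3$ and $T\ge T_0:=\lceil K^2\ln^2J\rceil$. Then*

$$\kappa_K(\ln J-2\ln T_0-3)\le R_T(K,J)\le\kappa_K\ln J.$$

*The lower bound holds on the exclusion instance.*

Thus no estimator, policy or training rule improves the constant $\kappa_K$. The same factor appears in the prediction sets.

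**Corollary 3.4.** *Fix $K\ge3$ and $\alpha,\varepsilon\in(0,1)$, put $t_J=\ln J/\ell$, and let $J\to\infty$. On the exclusion instance, require sets $\widehat{\mathcal C}_t$, reported before the feedback of round $t$, to satisfy $\mathbb P(Y_t\in\widehat{\mathcal C}_t\mid Y_t=k)\ge1-\alpha$ for all $k$.*

1. *With full labels, $\mathbb E|\widehat{\mathcal C}_t|\le(1-\alpha)(K-1)+o(1)$ is attainable for $t\ge(1+\varepsilon)t_J$.*
2. *With bandit feedback, every learner has $\mathbb E|\widehat{\mathcal C}_t|\ge(1-\alpha)K-o(1)$ for $t\le(1-\varepsilon)\kappa_Kt_J$.*

Including each label at random with probability $1-\alpha$ already gives size $(1-\alpha)K$. A bandit learner therefore remains at this uninformative size for asymptotically at least $\kappa_K$ times as long as a learner with full labels.

### 3.4 The Costs of the Two Design Choices

**Theorem 3.5.** *For all $K,J\ge2$,*

$$\lim_{T\to\infty}R^{\rm hit}_T(K,J)=K\ln J\qquad\text{and}\qquad\liminf_{T\to\infty}R_T(K,J)\ge(K-1)\ln J.$$

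*A hit-only learner with the uniform policy has regret at most $K\ln J$ for every $T$.*

For every $J$, optimal use of the wrong pulls therefore saves between $\frac12\ln J$ and $\ln J$ in the long run. Tying the policy to the forecast is far more expensive.

**Theorem 3.6.** *For $K\ge3$, $J\ge2$ and $T\ge2K\ln J$,*

$$\tfrac1{25}\sqrt{KT\ln J}\le R^{\rm soft}_T(K,J)\le3\sqrt{KT\ln J}.$$

*The lower bound holds for i.i.d. data.*

Under the softmax policy, a learner can investigate a rare label more often only by overstating its probability. The advantage of this policy in Figure 1 of Wang and Qiao (2024) is thus reversed in the worst case.

## 4. Conclusion

Bandit feedback multiplies the optimal cross-entropy regret by $\kappa_K$, a number slightly below $K-\frac12$. Uniform pulls with hit-only Bayesian updates come close to this limit, whereas the softmax policy cannot guarantee bounded regret.

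Two questions remain. For fixed $J$, we locate the long-run constant only within $[K-1,\kappa_K]$. Also, Algorithm 1 takes $\mathcal O(JK)$ operations per round in the well-specified case, but in general it uses a fixed point for which we give no running-time bound.

## References

- Avner, O., Mannor, S., and Shamir, O. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.
- Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03031.
- Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Daniely, A. and Helbertal, T. The price of bandit information in multiclass online classification. *COLT*, 2013.
- Erez, L., Cohen, A., Koren, T., Mansour, Y., and Moran, S. The real price of bandit information in multiclass classification. arXiv:2405.10027, 2024.
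- Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- Ge, H., Bastani, H., and Bastani, O. Stochastic online conformal prediction with semi-bandit feedback. arXiv:2405.13268, 2024.
- Gollapudi, S., Kollias, K., Munagala, K., and Sinop, A. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.
- Haussler, D., Kivinen, J., and Warmuth, M. Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inf. Theory*, 1998.
- Lattimore, T. and György, A. Mirror descent and the information ratio. *COLT*, 2021.
- Polyanskiy, Y., Poor, H. V., and Verdú, S. Feedback in the non-asymptotic regime. *IEEE Trans. Inf. Theory*, 2011.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Vovk, V. A game of prediction with expert advice. *J. Comput. Syst. Sci.*, 1998.
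- Wang, Z. and Qiao, X. Efficient online set-valued classification with bandit feedback. *ICML*, 2024. arXiv:2405.04393.
- Wang, Z. and Qiao, X. Generalized prediction set with bandit feedback. *TMLR*, 2025. arXiv:2611.20387.
- Yang, J., Kim, K., and Park, S. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984, 2026.

## A. Proofs

We abbreviate $\kappa=\kappa_K$. In each lower bound, we average the regret against the true model over a uniform prior. The worst-case regret is at least this average.

### Proof of Theorem 3.1

For $K=2$, we have $\lambda=1/2$ and (2) is an identity. Assume $K\ge3$. Write $\lambda(y)=1+m-\beta y$, where $m=(\kappa+\beta)/K-1$, and put

$$\varphi(x,y)=\lambda(y)\,\mathrm{kl}(x,y)-D(x,y),\qquad G(p,q)=\sum_k\varphi(p_k,q_k).$$

We prove $G\ge0$ on successively larger families of pairs.

**Step 1: the constants.** With $z=1/n\le1/2$,

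$$K\ell=1+\frac z2-\frac{z^2}6+\frac{z^3}{12}-\cdots,\qquad nS=\sum_{i\ge1}\frac{z^{2i-2}}{i(2i-1)}\in\Bigl[1+\frac{z^2}6,\ 1+\frac{2z^2}9\Bigr].$$

The first series alternates from its second term, with decreasing magnitudes. Since $\kappa-n=(K\ell-nS)/S$ and $S\ge z$,

$$0<\kappa-n\le\frac12-\frac z3+\frac{z^2}{12}\le\frac{2-z}4.$$

The same series give the expansion in the abstract. Using $\ln(n/r)\ge2/(n+r)$, we obtain

$$0<\beta\le(\kappa-n)\frac{(1+z)(2-z)}{2(1-z)}.$$

For $z=1/2$, the right side is at most $51/64<4/5$. For $z\le1/3$, the inequality $(1+z)(2-z)^2\le4$ bounds it by $1/(2-2z)\le2/(3-z)$. In both cases,

$$0<\beta\le\frac{2n}{2n+r}\le\frac45.\tag{4}$$

**Step 2: one excluded label.** Let $P(y)=(y,\frac{1-y}n,\dots,\frac{1-y}n)$ and $F(y)=G(P(0),P(y))$ for $0\le y<1$. Put $a=-\ln(1-y)$ and $b=r\ln(1+y/r)$. Then

$$\mathrm{KL}(P(0)\|P(y))=\mathrm{kl}(0,y)=a,\qquad n\,\mathrm{kl}\Bigl(\frac1n,\frac{1-y}n\Bigr)=a-b.$$

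Hence

$$F=\lambda(y)a+\lambda\Bigl(\frac{1-y}n\Bigr)(a-b)-a=mU+F_0,$$

where

$$U=2a-b,\qquad F_0=(1-\beta)(a-b)+\frac\beta n\bigl[r(1-y)a-(r+y)b\bigr].$$

At $y=1/K$, we have $a=\ell$, $a'=K/n$, $U=S$, $U'=K^2/n^2$ and $ra+b=r\ln(n/r)$. The definitions of $\kappa$ and $\beta$ give

$$F(1/K)=\frac{\kappa S}K-\ell=0,\qquad F'(1/K)=\frac{K(\kappa-n)}{n^2}-\frac{\beta r}n\ln\frac nr=0.$$

Let $\xi=1/(1-y)$ and $\eta=1/(r+y)$. Since $\xi\ge1\ge r\eta\ge\eta$, we have $\xi^3-r\eta^3\ge\xi^2-\eta^2\ge0$. By (4), $2(1-\beta)\ge\beta r/n$. Therefore

$$F_0'''=2(1-\beta)(\xi^3-r\eta^3)-\frac{\beta r}n(\xi^2-\eta^2)\ge0.$$

We next show that $m\ge0$. As $F_0(0)=F_0'(0)=0$, the function $F_0(y)/y^2=\int_0^1(1-s)F_0''(sy)\,ds$ is nondecreasing. At $y=1/K$, the derivative of $F/y^2$ is zero. The derivative of $U/y^2$ is negative there, because $yU'-2U=K/n^2-2S<0$. This forces $m\ge0$. In particular, $\lambda\ge1-\beta\ge1/5$.

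Since $U'''=4\xi^3-2r\eta^3\ge0$, we now have $F'''\ge0$. The function $F$ has a zero at $0$ and a double zero at $1/K$. The Hermite remainder formula gives, for some $y^*\in[0,1)$,

$$F(y)=\tfrac16F'''(y^*)\,y\,(y-1/K)^2\ge0.$$

**Step 3: one reduced label, with the others equal.** Fix $0<y<1$, and let $f(x)=G(P(x),P(y))$ on $[0,y]$. Put $\mu=1-\lambda(y)$ and $\nu=1-\lambda(\frac{1-y}n)$. Both $\mu+\nu$ and $\nu$ are at most $\beta<1$. From

$$\partial_x^2\varphi(x,y)=\frac{\lambda(y)}{1-x}-\frac{1-\lambda(y)}x=\frac{x-\beta y+m}{x(1-x)}\tag{5}$$

we get

$$xf''(x)=(1-\mu-\nu)\frac x{1-x}+(1-\nu)\frac x{r+x}-\mu.$$

This is increasing in $x$. Thus $f$ is concave on some interval $[0,x_0]$ and convex on $[x_0,y]$, either of which may be a point.

Since $f(y)=f'(y)=0$, we have $f\ge0$ on $[x_0,y]$. Since also $f(0)=F(y)\ge0$, concavity gives $f\ge0$ on $[0,x_0]$.

**Step 4: one reduced label, with the others arbitrary.** We claim that $\varphi$ is jointly convex on $\{0<y\le x<1\}$. Put $\delta=x-y$ and $x_s=y+s\delta$. Taylor's formula and (5) give

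$$\varphi(x,y)=\int_0^1(1-s)\left[\frac{(1-\beta)\delta^2}{1-x_s}+(\beta s\delta^3+m\delta^2)\Bigl(\frac1{x_s}+\frac1{1-x_s}\Bigr)\right]ds.$$

The functions $\delta^2/w$ and $\delta^3/w$ are jointly convex for $\delta\ge0$ and $w>0$. All coefficients are nonnegative, so the claim follows.

If $p,q$ are positive and $p_k\ge q_k$ for all $k\ne i$, Jensen's inequality on these $n$ coordinates gives $G(p,q)\ge G(P(p_i),P(q_i))\ge0$.

**Step 5: the general case.** Let $p\ne q$ be positive. Put $N=\{i:p_i<q_i\}$, $d_i=q_i-p_i$ and $M=\sum_{i\in N}d_i$. For each $i\in N$, define a distribution by

$$p^{(i)}_k=\begin{cases}p_i,&k=i,\\q_k,&k\in N\setminus\{i\},\\q_k+\frac{d_i}M(p_k-q_k),&k\notin N.\end{cases}$$

For $k\notin N$, convexity and $\varphi(q_k,q_k)=0$ imply $\varphi(p_k^{(i)},q_k)\le\frac{d_i}M\varphi(p_k,q_k)$. Hence $G(p,q)\ge\sum_{i\in N}G(p^{(i)},q)\ge0$.

If there are zero entries and $p\ll q$, mix both distributions with the same fraction of $u$ and pass to the limit. If $p\not\ll q$, both sides of (2) are infinite.

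Finally, apply (2) to the conditional and marginal laws of $Y$, and average over $\Theta$. This proves the information inequality. In the stated example, $I(\Theta;Y)=\ell$, and every indicator carries information $U(1/K)/K=S/K$. ∎

### Proof of Theorem 3.2

Drop the time index. For distributions $g=(g_j)$, put $q=\sum_jw_jg_j$ and

$$I_a(g)=\sum_jw_j\,\mathrm{kl}(g_j(a),q(a))=h(q(a))-\sum_jw_jh(g_j(a)),$$

where $h$ is binary entropy. For positive weights $L=(L_a)$, define

$$\Phi_L(g)=\sum_{j,y}w_jg_j(y)\ln p_j(y)+H(q)-\sum_aL_aI_a(g).$$

This function is continuous in $(L,g)$. It is concave in $g$, since $\mathrm{kl}$ is jointly convex.

Map $g$ to the set of maximizers of $\Phi_L$ with $L_a=\lambda(q(a))$. This correspondence has a closed graph and nonempty compact convex values. Kakutani's theorem gives a fixed point $g$. Keep the corresponding $L$ fixed from now on.

We first check that $g$ is positive. Replacing every $g_j$ by $(1-\varepsilon)g_j+\varepsilon u$ changes $\Phi_L$ by $C\varepsilon\ln(1/\varepsilon)+\mathcal O(\varepsilon)$. The contributions to $C$ are as follows.

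- The term $H(q)$ contributes a positive amount for each zero of $q$.
- If $q(a)\in\{0,1\}$, then $I_a$ stays equal to zero.
- If $0<q(a)<1$, then $-L_aI_a$ contributes a positive amount for each $j$ with $g_j(a)\in\{0,1\}$.

Any zero entry of $g$ would thus give $C>0$, contradicting maximality.

The derivative of $\Phi_L$ in $g_j$, along a direction $v$ with $\sum_yv_y=0$, is $w_j\sum_yv_y\Gamma_j(y)$, where

$$\Gamma_j(y)=\ln\frac{p_j(y)}{q(y)}-\sum_aL_a\ln\frac{g_j[a,y]}{q[a,y]}.$$

At an interior maximum, $\Gamma_j$ is therefore constant in $y$. Averaging it under $g_j$ and using Theorem 3.1 gives

$$\Gamma_j=\mathrm{KL}(g_j\|q)-\mathrm{KL}(g_j\|p_j)-\sum_a\lambda(q(a))\,\mathrm{kl}(g_j(a),q(a))\le0.$$

This proves (3).

The update keeps $w_t$ a positive probability vector. Conditional on the past and on $(X_t,Y_t)$, inequality (3) reads

$$\ln\frac{p_{t,j}(Y_t)}{q_t(Y_t)}\le\kappa\,\mathbb E_{A_t}\ln\frac{w_{t,j}}{w_{t-1,j}}.$$

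Summing over $t$ and using $w_{T,j}\le1$ gives the bound.

Suppose instead that model $j$ is true and $g_i=p_{t,i}$ for all $i$. After averaging over $Y_t$, the last display is exactly (2), so the same sum applies. The true model has the smallest expected loss, and hence attains the maximum in the regret. ∎

### Proof of Theorem 3.3

Only the lower bound remains. We may assume $B:=\ln(J/T_0^2)>0$, since regret against the true model is nonnegative in expectation. Condition on all of the learner's randomness. Our bounds will be uniform in it.

Let $\mathcal F_t$ be the observed history, and let $\mathbb Q$ be its law when the labels are uniform and independent of the contexts. The likelihood ratio of model $j$ against $\mathbb Q$ is

$$\Lambda_{t,j}=\prod_{s\le t}\frac{p_{s,j}[A_s,Y_s]}{u[A_s,Y_s]}.$$

The marginal law of the history has density $\bar\Lambda_t=J^{-1}\sum_j\Lambda_{t,j}$, so $\mathbb E[1/\bar\Lambda_t]\le1$. The posterior is $w_{t,j}=\Lambda_{t,j}/(J\bar\Lambda_t)$.

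Let $\sigma_j$ be the first $t$ with $\ln\Lambda_{t,j}>B$, and put $\sigma=\sigma_\Theta$. Call $j$ *active* in round $t$ if $\sigma_j\ge t$. The following lemma shows that active models spread their excluded labels almost evenly.

**Lemma A.1.** *Let $\mathcal J$ be an $\mathcal F_{t-1}$-measurable set of active models. Put*

$$V_k=\sum_{j\in\mathcal J}w_{t-1,j}\mathbf 1\{X_{t,j}=k\},\qquad V=\sum_kV_k,\qquad Z=\max_k|V_k-V/K|.$$

*Then $\mathbb EZ\le1/T_0$.*

*Proof.* The coordinates of $X_t$ are independent and uniform given $\mathcal F_{t-1}$. Summing the variances of the $V_k$ gives

$$\mathbb E[Z^2\mid\mathcal F_{t-1}]\le\sum_{j\in\mathcal J}w_{t-1,j}^2\le\frac1{T_0^2\bar\Lambda_{t-1}}.$$

Take expectations and apply Jensen's inequality. ∎

**Regret before $\sigma$.** Take $\mathcal J$ to be all active models, so that $\mathbb EV=\mathbb P(\sigma\ge t)$. Every $q$ satisfies $\sum_k\mathrm{KL}(u^{-k}\|q)=K\ell+K\,\mathrm{KL}(u\|q)$. Given $\mathcal F_{t-1}$ and $X_t$, the expected regret in round $t$ is therefore at least

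$$\sum_kV_k\,\mathrm{KL}(u^{-k}\|q_t)\ge K\ell\min_kV_k\ge\ell(V-KZ).$$

Rounds after $T_0$ contribute nonnegatively. By Lemma A.1, the total regret is at least

$$\ell\,\mathbb E[\sigma\wedge T_0]-K\ell.\tag{6}$$

**Growth of the likelihood ratio.** The increments of $\ln\Lambda_{t,\Theta}$ equal $\ell$ or $\ln(1-n^{-2})$, so they have absolute value at most $\ell$. Given $(\Theta,\mathcal F_{t-1},X_t)$, the mean increment is $\ell$ if $A_t=X_{t,\Theta}$. Otherwise it is $\ell':=\mathrm{kl}(1/n,1/K)\in[0,\ell]$.

Since $\ell+n\ell'=S$, the mean increment given $(\Theta,\mathcal F_{t-1})$ is

$$\frac SK+(\ell-\ell')e_t(\Theta),\qquad e_t(j):=\mathbb P(A_t=X_{t,j}\mid\mathcal F_{t-1})-\frac1K.$$

Apply Lemma A.1 to the active models with $e_t(j)>0$. It gives

$$\mathbb E\bigl[\mathbf 1\{\sigma\ge t\}\,e_t(\Theta)^+\bigr]=\mathbb E[V_{A_t}-V/K]\le1/T_0.$$

Thus the Doob decomposition yields, for $t\le T_0$,

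$$\ln\Lambda_{\sigma\wedge t,\Theta}\le\frac SK(\sigma\wedge t)+M_t+W.\tag{7}$$

Here $M_t$ is a mean-zero martingale with $\mathbb EM_t^2\le t\ell^2$, and $W\ge0$ satisfies $\mathbb EW\le\ell$.

**Combining the bounds.** We use $K\ell\ge1$, $\kappa\le K$, $K\ell=\kappa S$ and $S\le2\ell<1$. If $\mathbb P(\sigma>T_0)\ge1/\ln J$, then (6) is at least $\ell K^2\ln J-K\ell\ge\kappa(\ln J-1)$, which suffices.

Otherwise, note that the negative part of $\ln\Lambda_{\sigma\wedge T_0,\Theta}$ has expectation at most $1/e$. This follows by conditioning on $\Theta$, changing measure to $\mathbb Q$, and using $x\ln(1/x)\le1/e$. Hence

$$\mathbb E\ln\Lambda_{\sigma\wedge T_0,\Theta}\ge\Bigl(1-\frac1{\ln J}\Bigr)B-\frac1e\ge B-1-\frac1e.$$

By (7), expression (6) is at least $\kappa(B-1-1/e-\ell-S)\ge\kappa(B-3)$. ∎

### Proof of Corollary 3.4

With full labels, discard model $j$ once $Y_s=X_{s,j}$. The true model always survives. Some false model survives $t-1$ rounds with probability at most $Je^{-\ell(t-1)}=o(1)$. Include each label allowed by a surviving model with probability $1-\alpha$. This gives class-specific coverage $1-\alpha$ and proves the first claim.

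With bandit feedback, $t\le(1-\varepsilon)\kappa t_J$ means $St/K\le(1-\varepsilon)\ln J$. In particular, $t\le T_0$ for large $J$. By (7), the event $\sigma<t$ implies

$$M_{t-1}+W>\varepsilon\ln J-2\ln T_0.$$

As $\mathbb EM_{t-1}^2=\mathcal O(\ln J)$, the inequalities of Chebyshev and Markov give $\mathbb P(\sigma<t)=o(1)$.

Take $\mathcal J$ to be all active models. Given $\mathcal F_{t-1}$ and $X_t$, label $k$ has probability at most

$$\frac{1-V_k}n\le\frac1K+\frac{(1-V)/K+Z}n.$$

Sum over $k\in\widehat{\mathcal C}_t$ and average over all randomness. This gives

$$1-\alpha\le\frac{\mathbb E|\widehat{\mathcal C}_t|}K+\frac{\mathbb P(\sigma<t)+K/T_0}n,$$

which proves the second claim. ∎

### Proof of Theorem 3.5

**Upper bound.** Predict $q_t=\sum_jw_{t-1,j}p_{t,j}$ and pull uniformly. After a correct pull, multiply each weight by $p_{t,j}(Y_t)/q_t(Y_t)$. The expected increment of $\ln w_{t,j}$ is $1/K$ times the regret against $j$ in that round. Summation gives $K\ln J$.

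**The instance.** Choose a positive distribution $q^\circ$ and a vector $v$ with $\sum_kv_k=0$. Against general learners, require $v_k^2\le q_k^\circ(1-q_k^\circ)$. Against hit-only learners, require $v_k^2\le q_k^\circ$. We can make $\rho=\sum_kv_k^2/q_k^\circ$ arbitrarily close to $K-1$ and $K$, respectively:

- For even $K$, take $q^\circ=u$ and maximal magnitudes with balanced signs.
- For odd $K$, give the last label mass $\delta$ and the others equal mass. Use maximal magnitudes, with $v_K>0$ and the other signs balanced. Subtract $v_K$ from another positive coordinate, and let $\delta\to0$.

Let $X_t$ be uniform on $[J]$, and put $p_j(\cdot\mid x)=q^\circ+\varepsilon v\,\mathbf 1\{x=j\}$. For a posterior $w$, write

$$\bar p=\sum_jw_jp_j,\qquad\gamma(w)=\frac{\varepsilon^2}{2J}\sum_xw_x(1-w_x).$$

For a smooth $f$, the Jensen gap $wf(b+d)+(1-w)f(b)-f(b+wd)$ equals $w(1-w)d^2f''(b^*)/2$ at an intermediate point $b^*$. Thus, uniformly in $w$,

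$$\sum_jw_jD\bigl(p_j(k\mid x),\bar p(k\mid x)\bigr)=(1+\mathcal O(\varepsilon))\frac{\varepsilon^2w_x(1-w_x)v_k^2}{2q_k^\circ}.\tag{8}$$

The same formula holds for $\mathrm{kl}$, with denominator $2q_k^\circ(1-q_k^\circ)$. Since $\bar p$ minimizes the posterior expected loss, every forecast has expected one-round regret at least $(1-\mathcal O(\varepsilon))\rho\gamma(w)$.

**General learners.** Call each round a *step*, and set $a_i=\gamma(w_{i-1})$. By the $\mathrm{kl}$ version of (8), any pull reduces the expected posterior entropy by at most $(1+\mathcal O(\varepsilon))a_i$. The regret in that step is at least $(1-\mathcal O(\varepsilon))\rho a_i$.

**Hit-only learners.** Fix the initial seed. A *step* now ends at the next correct pull, and $w$ is the posterior given the list of correct pulls. Within a step, the forecast and the policy $\pi$ are fixed functions of the context.

Under model $j$, a pull is correct with probability $s_j=J^{-1}\sum_{x,k}\pi(k\mid x)p_j(k\mid x)$. The next recorded pair has law $\nu_j=\pi p_j/(Js_j)$. Define $\bar s$ and $\bar\nu$ similarly from $\bar p$. Then $s_j=(1+\mathcal O(\varepsilon))\bar s$, and

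$$s_j\,\mathrm{KL}(\nu_j\|\bar\nu)+D(s_j,\bar s)=\frac1J\sum_{x,k}\pi(k\mid x)\,D\bigl(p_j(k\mid x),\bar p(k\mid x)\bigr).$$

Set $a_i=\gamma(w_{i-1})/\bar s$. By (8), the expected entropy reduction is at most $\sum_jw_j\mathrm{KL}(\nu_j\|\bar\nu)\le(1+\mathcal O(\varepsilon))a_i$. The step has mean length $1/s_j$ under model $j$, so its regret is at least $(1-\mathcal O(\varepsilon))\rho a_i$.

Given the model and the recorded pairs, the step lengths are geometric with parameters bounded away from zero. For fixed $N$, truncation at time $T$ therefore retains a $1-o(1)$ fraction of the expected regret of the first $N$ steps, uniformly over learners.

**Summing the steps.** In both cases $a_i\ge\gamma(w_{i-1})$. Put $\Sigma_N=\sum_{i\le N}\mathbb Ea_i$. For every $i\le N$,

$$\ln J-\mathbb EH(w_i)\le(1+\mathcal O(\varepsilon))\Sigma_N.$$

Either $\Sigma_N\ge\ln J$, or some $i<N$ has $\mathbb E\gamma(w_i)\le(\ln J)/N$. The function $\gamma$ vanishes only at point masses. By compactness, for every $\zeta>0$ there is a constant $C$ with $H\le\zeta+C\gamma$. In the second case, $\mathbb EH(w_i)$ is therefore $o(1)$ as $N\to\infty$, uniformly over learners.

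It follows that the regret is at least $(1-\mathcal O(\varepsilon))\rho(\ln J-o(1))$. Let $T\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. Finally let $\rho$ approach $K-1$ or $K$. ∎

### Proof of Theorem 3.6

**Upper bound.** Put $\eta=\sqrt{\ln J/(2KT)}\le1/(2K)$, and use

$$q_t(k)=\pi_t(k)=(1-K\eta)\sum_jw_{t-1,j}p_{t,j}(k)+\eta.$$

After a correct pull, apply the full-label Bayesian update with probability $\eta/q_t(A_t)$. An update then occurs with probability $\eta$, whatever the label. As in the previous proof, the weighted mixture has regret at most $\ln J/\eta$. Smoothing adds at most $-T\ln(1-K\eta)\le2K\eta T$. The total is at most $\sqrt{8KT\ln J}$.

**Lower bound.** Put $d=\lfloor\log_2J\rfloor$, $b=\lfloor(K-1)/2\rfloor$ and $\varepsilon=\frac12\sqrt{d/(bT)}$. The assumption on $T$ gives $b\varepsilon\le1/2$. Choose disjoint sets $E_0,E_1\subseteq\{2,\dots,K\}$ of size $b$, and let $E=E_0\cup E_1$.

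Contexts are uniform on $[d]$. Models are indexed by a uniform $\theta\in\{0,1\}^d$, with duplicates added to reach $J$ models. In context $i$, each label in $E_{\theta_i}$ has probability $\varepsilon$, and label 1 has the remaining mass.

Averaged over the two values of $\theta_i$, the regret of a forecast $q$ in context $i$ is at least

$$\sum_{k\in E}\frac{D(0,q_k)+D(\varepsilon,q_k)}2=\sum_{k\in E}\Bigl(q_k-\frac\varepsilon2\ln\frac{q_k}\varepsilon-\frac\varepsilon2\Bigr)\ge\frac{q(E)+2b\varepsilon}5.\tag{9}$$

The last step uses $\ln x\le\frac32x-1-\ln\frac32$.

Fix $i$ and the other coordinates of $\theta$. Let $\mathbb P_0$ describe the interaction in which every pull from $E$ in context $i$ is reported as wrong. The resulting law of the observed history does not depend on $\theta_i$. Let $N_t$ count these pulls up to round $t$, and put $L=1/(2\varepsilon)$.

Under either value of $\theta_i$, a history with $N_{t-1}\le L$ has at least $(1-\varepsilon)^{N_{t-1}}\ge1/2$ times its $\mathbb P_0$-probability. By (9), the regret in context $i$ is at least

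$$\frac1{10}\mathbb E_0\sum_{t\le T}\mathbf 1\{X_t=i,\ N_{t-1}\le L\}\bigl(q_t(E)+2b\varepsilon\bigr).$$

Because $\pi_t=q_t$, the terms containing $q_t(E)$ have total expectation

$$\mathbb E_0\min\{N_T,\lfloor L\rfloor+1\}\ge L\,\mathbb P_0(N_T>L).$$

The remaining terms have total expectation at least $(2b\varepsilon T/d)\,\mathbb P_0(N_T\le L)$. Since $2b\varepsilon T/d=L=\sqrt{bT/d}$, each context contributes at least $L/10$.

Summing over contexts gives $\sqrt{bdT}/10$. The bounds $b\ge K/4$ and $d\ge\frac12\log_2J$ complete the proof. ∎
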